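# A Converse Theorem for Decentralized Control Barrier Functions on Smooth Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which signal temporal logic tasks a team loses nothing when each agent sees only its neighbors. The agents are single integrators with unknown couplings bounded by $C$, and they may use any measurable memoryless feedback. The safe set is a smooth convex body of positive curvature. It satisfies a nondegeneracy condition, which requires agents of dimension at least two. The sensing graph is connected, and no four agents dominate it. Suppose that the set can be kept invariant with input bounds arbitrarily close to the centralized optimum $C$. We prove that it is then a connected component of the safe set of a log-sum-exp barrier function, whose terms depend on cliques of an explicit completion of the graph. In general, none of the added edges can be omitted. If none is added, as for large paths, rings, and grids, the condition is also sufficient. For reaching such a set by a deadline, we show that decentralization always causes a loss if the agents are planar and two nonadjacent agents have exactly one common neighbor.

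## I. Introduction

Signal temporal logic (STL) [1] specifies where a system has to be and when. Control barrier functions [2] turn such specifications into conditions on the input; [3] encodes conjunctions by a smooth minimum of log-sum-exp form, while [4] treats coupled multi-agent systems by dividing the barrier condition among the agents with a load sharing function. In [4], all agents involved in a task communicate with each other. Other ways to divide barrier conditions appear in [5]–[7], where the constraints are built from local terms at the outset. Converse theorems such as [8] produce a barrier function from safety, but do not relate its form to the information that the agents have. The closest structural results come from economics: [9] and [10] derive additive representations from separability conditions on whole domains; [11] treats implicit separability with respect to a partition of the variables; [12] uses the Hammersley–Clifford theorem to write the potential of a graphical game as a sum over cliques.

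The smooth minimum enters [3] and [4] as a convenient approximation. It has a further property. The load sharing law moves each agent along its own normalized block of the gradient, and under the smooth minimum this direction depends only on the terms that involve that agent. We ask whether any other safe sets can be defended equally well with neighbor information, by any feedback law.

We answer this for single integrators with memoryless feedback, for positively curved and nondegenerate safe sets, and for connected graphs without small dominating sets (Assumptions 1–3). If decentralization costs no input, then the safe set is described by a smooth minimum over the cliques of a graph $\mathcal G^*$ that completes the sensing graph $\mathcal G$ (Theorem 2). This is an equivalence if $\mathcal G^*=\mathcal G$, and $\mathcal G^*$ cannot be reduced (Theorem 3). In contrast to [9], [10], and [12], invariance constrains only the directions of the gradient blocks, and only on a single hypersurface. Their lengths, and the function inside the set, have to be constructed. For eventually tasks with planar agents, one pair of nonadjacent agents with a unique common neighbor already rules out centralized performance (Theorem 4).

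Sec. II formulates the problem, which is solved in Sec. III. Sec. IV contains examples, and Sec. V concludes.

## II. Preliminaries and Problem Formulation

Smooth means $C^\infty$, and $\oplus$ is the Minkowski sum. The state $x\in\mathbb R^n$ consists of blocks $x_i\in\mathbb R^{n_i}$ for $i\in\mathcal V:=\{1,\dots,M\}$, and each $\mathbb R^{n_i}$ is regarded as a subspace of $\mathbb R^n$. For a scalar function $f$, let $f_i$ be the row vector $\partial f/\partial x_i$, and let $f_{ij}$ be the corresponding block of the bilinear form $D^2f$. The derivative along a vector $v$ is $D_v$.

### A. Discontinuous Systems and Smooth Functions

For a bounded measurable $u(x,t)$, the Filippov map is
$$F[u](x,t):=\bigcap_{\delta>0}\ \bigcap_{E\text{ null}}\overline{\mathrm{co}}\;u\big(B_\delta(x,t)\setminus E\big),$$
where time is treated as a state. This map is upper semicontinuous with nonempty, compact, convex values, and $u\in F[u]$ almost everywhere. Every upper semicontinuous differential inclusion with such values has local solutions [13, §7].

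We also use two extension theorems.

- **(E1)** A smooth function on a bounded open convex set, each of whose derivatives is bounded, extends smoothly to the whole space [14, Ch. VI, Thm. 5].
- **(E2)** A smooth function $g(z,s)$ that is even in the scalar $s$ is locally of the form $\tilde g(z,s^2)$ with $\tilde g$ smooth [15].

### B. Sensing Graphs

Let $\mathcal G$ be an undirected graph on $\mathcal V$. The set $N[i]$ consists of $i$ and its neighbors, $R[i]:=\mathcal V\setminus N[i]$, and $\pi_ix:=(x_j)_{j\in N[i]}$. A set $S$ is *dominating* if $\bigcup_{i\in S}N[i]=\mathcal V$. A *non-edge* is a pair of distinct nonadjacent agents. A *square* is an induced cycle of length four, so that its two diagonals are non-edges.

**Assumption 1.** The graph $\mathcal G$ is connected. No set of at most three agents and no square is dominating.

A connected graph with maximal degree $\Delta$ satisfies this assumption if $M>4(\Delta+1)$.

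For a nonempty set $S\subsetneq\mathcal V$, let $Q(S)$ be the set of agents outside $S$ that have a neighbor in $S$. We call $S$ a *pendant module* if $Q(S)$ is a clique and each of its members is adjacent to all of $S$. The *completion* $\mathcal G^*$ is obtained from $\mathcal G$ by joining any two agents that lie in a common pendant module.

In a connected triangle-free graph, $Q(S)$ must be a single agent and $S$ must consist of leaves attached to it. For such a graph, $\mathcal G^*$ only joins leaves that share a neighbor.

Consider two moves on the non-edges of $\mathcal G$. A *slide* passes between non-edges $ij$ and $ik$ when $jk$ is an edge. A *flip* passes between the diagonals of a square. Let $\sim$ be the equivalence relation that they generate. The classes for slides alone are those of Gallai [16] in the complement graph, and the next proof adapts his argument.

**Lemma 1.** Under Assumption 1, all non-edges of $\mathcal G^*$ are equivalent under $\sim$, and no set of at most three agents dominates $\mathcal G^*$.

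*Proof:* Let $A$ be a class, let $S$ be the set of agents that it covers, and let $v\notin S$. For $ij\in A$, the agent $v$ is adjacent to both or to neither of $i,j$, since otherwise a slide puts $v$ into $S$. Slides preserve which alternative holds. So does a flip from $ij$ to $kl$: if $v$ is adjacent to $i,j$ but not to $k$, then $ij\sim kv$. Hence $v$ is adjacent to all or to none of $S$. Two nonadjacent members of $Q(S)$ would form a square with $ij$, which would put them into $S$. Thus $S$ is either a pendant module or all of $\mathcal V$. In particular, the class of a non-edge of $\mathcal G^*$ covers $\mathcal V$.

Suppose that two distinct classes $A,B$ cover $\mathcal V$, and choose $ij\in A$ and $iv\in B$. Then $jv$ is a non-edge, and by symmetry we may assume $jv\notin A$. So $v$ forms a non-edge outside $A$ with each end of $ij$. We show that moves preserve this property.

- Slide $ij$ to $ik$. Then $k\ne v$, and an edge $vk$ would give $iv\sim ik$. Hence $vk$ is a non-edge, and $vk\sim vj$.
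- Flip $ij$ to $kl$. Then $k,l\neq v$. If $v$ is adjacent to both, then $kl\sim iv$. If it is adjacent to just one, say $k$, then $kl\sim vl\sim vi$. Both are impossible, so $vk$ and $vl$ are non-edges equivalent to $vi$.

Consequently $A$ does not cover $v$, a contradiction.

For the second claim, a pendant module $S$ satisfies $S\cup Q(S)\subseteq N[q]$ for each $q$ in the nonempty set $Q(S)$. Let $S,S'$ be pendant modules containing $i$. Their union is not $\mathcal V$, by Assumption 1. An outside neighbor of the union is adjacent to $i$, and hence to all of $S\cup S'$. The union is therefore a pendant module. Taking the largest one containing $i$, if there is any, we see that the closed neighborhood of $i$ in $\mathcal G^*$ lies in the closed neighborhood of a single agent in $\mathcal G$. ∎

The next lemma is a smooth version of the classical clique decomposition, cf. [12].

**Lemma 2.** Let $V$ be smooth on a bounded open convex set $\Omega$, with each derivative bounded. If $V_{ij}=0$ for all non-edges of a graph, then $V=\sum_QV^Q$ on $\Omega$. Here $Q$ runs over the cliques, and $V^Q$ is smooth on $\mathbb R^n$ and depends only on the agents in $Q$.

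*Proof:* Replace each agent by the clique of its scalar coordinates, and use induction on their number. For a complete graph, apply (E1). Otherwise, choose a coordinate $a$ that has a non-neighbor. Since slices of $\Omega$ are convex, $\partial V/\partial x_a$ is a function on $\pi_a\Omega$, where it satisfies the hypotheses. By induction it is a sum over cliques in $N[a]$, and $a$ may be added to each of these cliques. Integrate each term in $x_a$ from $0$, and subtract the results from $V$. The remainder satisfies the hypotheses and does not depend on $x_a$, so induction applies again. ∎

### C. Signal Temporal Logic Tasks

Let $\mu$ be the predicate $x\in\mathfrak C$. The always task $G_{[0,T]}\mu$ requires $\mu$ at all times in $[0,T]$, and the eventually task $F_{[0,T]}\mu$ requires it at some time. Put $\Sigma:=\partial\mathfrak C$.

**Assumption 2.** The set $\mathfrak C$ is compact and convex with nonempty interior. In a neighborhood of $\mathfrak C$, it is given by $h\ge0$ for a smooth $h$. On $\Sigma$, we have $dh\ne0$, and $D^2h$ is negative definite on the tangent spaces.

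At $x\in\Sigma$, let $K_i:=\ker h_i\subseteq\mathbb R^{n_i}$. We call $x$ *nondegenerate* if:

1. $h_i\neq0$ for every agent $i$;
2. $h_{ij}$ does not vanish on $K_i\times K_j$ for any edge $ij$ of $\mathcal G$;
3. for every square with diagonals $ij$ and $kl$, there are $v_a\in K_a$ such that
$$h_{ik}(v_i,v_k)\,h_{jl}(v_j,v_l)+h_{il}(v_i,v_l)\,h_{jk}(v_j,v_k)\ne0. \tag{1}$$

**Assumption 3.** The nondegenerate points are dense in $\Sigma$.

**Remark 1.** These conditions do not depend on the choice of $h$. The second says that each edge is an actual interaction, and it forces $n_i\ge2$ in a connected graph. The third is void for graphs without squares. If $\Sigma$ is analytic, then one nondegenerate point implies Assumption 3. Indeed, $K_i$ is the range of $\|h_i\|^2I-h_i^Th_i$ where $h_i\neq0$, so each condition is the nonvanishing of an analytic tensor on the connected set $\Sigma$.

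The barrier functions of [3], [4] have the form
$$\mathfrak b=-\frac1\eta\ln\sum_{l=1}^p\exp(-\eta\,\mathfrak b^l),\qquad\eta>0. \tag{2}$$

**Definition 1.** The set $\mathfrak C$ is a *smooth-minimum set* for a graph if it is a connected component of $\{\mathfrak b\ge0\}$ for a function (2) with $d\mathfrak b\ne0$ on $\Sigma$, where each $\mathfrak b^l:\mathbb R^n\to\mathbb R$ is smooth and depends only on the agents of one clique. The terms $\mathfrak b^l$ need not be concave.

### D. Coupled Multi-Agent Systems

The agents obey
$$\dot x_i=u_i+c_i(x,t),\qquad\|c_i\|\le C, \tag{3}$$
where $C>0$. The unknown couplings $c_i$ are locally Lipschitz in $x$ and measurable in $t$. A *local law with bound $U$* consists of measurable functions $u_i(\pi_ix,t)$ with $\|u_i\|\le U$. Solutions are those of $\dot x\in F[u]+c$. As in [4], guarantees must hold for every solution and every coupling.

For a function $\beta(x,t)$ with nonzero gradient in $x$, put
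$$\nu_i:=\frac{\beta_i^T}{\|\beta_i\|},\qquad \mathfrak N_i:=\frac{\|\beta_i\|}{\sum_k\|\beta_k\|},\qquad\sigma:=-\frac{\partial\beta/\partial t}{\sum_k\|\beta_k\|}.$$
We set $\nu_i:=0$ wherever $\beta_i=0$, and we take $\beta=h$ unless stated otherwise. The function $\mathfrak N_i$ is the load sharing function of [4]. For (3) and on $\{\beta=0\}$, the quadratic program of [4] has the solution $u_i=\max(0,\hat nC+\sigma)\nu_i$, where $\hat n\geq1$ is a constant. The laws used below correspond to $\hat n=1$.

### E. Problem Formulation

Let $U^*$ be the infimum of the bounds of local laws that render $\mathfrak C$ forward invariant from every initial time. This is the input needed for always tasks. Corollary 1 shows that $U^*=C$ for the complete graph.

**Problem 1.** For which sets is $U^*=C$? Further, can a local law accomplish $F_{[0,T]}\mu$ from every state and time from which a centralized law with the same bound can?

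## III. Converse Approach

Section III-A reduces $U^*=C$ to a condition on the normals of $\Sigma$. Section III-B constructs the barrier function from this condition. Section III-C treats eventually tasks.

### A. Input Bounds for Local Control Laws

The load sharing function also governs a lower bound for arbitrary local laws.

**Lemma 3.** Let $\beta(x,t)$ be smooth with nonzero gradient in $x$ on an open set $O$, and let $Z:=\{\beta=0\}$. Let $u$ be a local law with bound $U$ such that, for constant couplings, no solution within $O$ passes from $Z$ into $\{\beta<0\}$. Then $U\ge C+\sigma$ on $Z$.

Suppose further that $z,z'\in Z$ have the same $(\pi_ix,t)$, that $\beta_i\neq0$ at both points, and that $\beta_m(z')\ne0$ for some $m\in R[i]$. Let $\vartheta$ be the angle between $\nu_i(z)$ and $\nu_i(z')$. Then, at one of the two points,
$$U\big(1-\mathfrak N_i(1-\cos(\vartheta/2))\big)\ge C+\sigma. \tag{4}$$

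*Proof:* For $y\in Z$, let $\ell_y(v):=\sum_k\mathfrak N_k\nu_k^Tv_k-C-\sigma$, with coefficients evaluated at $y$. Fix $\delta>0$. We claim that every neighborhood of $y$ contains a nonempty open set on which $\ell_y(u)>-\delta$ almost everywhere.

Suppose that $F[u]\cap\{\ell_y\le-\delta\}$ is nonempty throughout a neighborhood of $y$. This map is upper semicontinuous with compact convex values. It therefore yields a solution from $y$ under the coupling $c_k=-C\nu_k(y)$. Along this solution $\beta$ decreases strictly for a short time, which is excluded. Hence $F[u]\subset\{\ell_y>-\delta\}$ at some point of every neighborhood. By upper semicontinuity this holds on an open set, which proves the claim. Since $\ell_y(u)\le U-C-\sigma$, the first assertion follows.

Next, note that $\ell_y(u)\le\lambda_y(u_i)$, where
$$\lambda_y(v):=\mathfrak N_i\nu_i^Tv+(1-\mathfrak N_i)U-C-\sigma.$$
Let $\Pi(x,t):=(\pi_ix,t)$. The claim at $z$ and Fubini's theorem give a nonempty open set $P$, in any prescribed neighborhood of $\Pi z$, on which $\lambda_z(u_i)>-\delta$ almost everywhere. The map $\Pi|_Z$ is a submersion at $z'$, so some $z''\in Z$ close to $z'$ has $\Pi z''\in P$. Apply the claim at $z''$ inside $\Pi^{-1}P$. This gives a value $v$ of $u_i$ with $\lambda_z(v)>-\delta$ and $\lambda_{z''}(v)>-\delta$.

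Letting $\delta\to0$ and $z''\to z'$, we obtain $v$ with $\|v\|\le U$, $\lambda_z(v)\ge0$, and $\lambda_{z'}(v)\ge0$. Since $\|\nu_i(z)+\nu_i(z')\|=2\cos(\vartheta/2)$, we have $\nu_i^Tv\le U\cos(\vartheta/2)$ at one of the points. ∎

**Corollary 1.** Under Assumption 2, $U^*\ge C$. Equality holds if and only if, for every $i$,
$$\nu_i(x)=\nu_i(x')\quad\text{for all }x,x'\in\Sigma\cap\{h_i\ne0\}\text{ with }\pi_ix=\pi_ix'. \tag{5}$$

*Proof:* Apply Lemma 3 with $\beta=h$, so that $\sigma=0$ and $U^*\geq C$. If $x\neq x'$ are as in (5), strict convexity gives $dh(x')(x-x')>0$. Thus $h_m(x')\ne0$ for some $m\in R[i]$. If $\nu_i(x)\ne\nu_i(x')$, then (4) gives $U^*>C$.

Conversely, assume (5), and let $U>C$ and $\epsilon>0$. On the compact set $\Sigma\cap\{\|h_i\|\ge\epsilon\}$, the vector $\nu_i$ is a continuous function of $\pi_ix$. Extend this function continuously with values in the unit ball, and multiply it by $U$ to obtain $u_i$. On $\Sigma$,
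$$dh\,(u+c)\ge(U-C)\sum_k\|h_k\|-2UM\epsilon.$$
For small $\epsilon$ the right-hand side is positive, which implies invariance. ∎

**Theorem 1.** Let $\mathfrak C$ be a smooth-minimum set for $\mathcal G$. Then $u_i:=C\nu_i$, with $\nu_i$ computed from $\mathfrak b$, is a local law with bound $C$ that renders $\mathfrak C$ forward invariant.

*Proof:* The block $\mathfrak b_i$ is a positive multiple of $\sum_l\exp(-\eta\mathfrak b^l)\,\mathfrak b^l_i$, which depends only on $\pi_ix$. So the law is local. Where $\mathfrak b_i\ne0$, the function $u_i$ is continuous, and every element of $F[u]$ has $i$-th block $C\nu_i$. Hence $\dot{\mathfrak b}=\sum_i(C\|\mathfrak b_i\|+\mathfrak b_ic_i)\ge0$ almost everywhere along every solution. ∎

### B. Control Barrier Function Construction for Always Tasks

We first extract an identity for the Hessian from (5).

**Lemma 4.** Let Assumptions 1 and 2 and (5) hold. At each nondegenerate point there is a covector $\zeta=(\zeta_1,\dots,\zeta_M)$ such that
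$$h_{ij}=\zeta_i\otimes h_j+h_i\otimes\zeta_j \tag{6}$$
for all non-edges $ij$ of $\mathcal G^*$.

*Proof:* Call the point $x^0$. Adjacency refers to $\mathcal G$ unless stated otherwise. Since $R[i]\ne\emptyset$ and all blocks of $dh$ are nonzero, $\pi_i|_\Sigma$ is a submersion near $x^0$. By (5), there is a smooth function $\hat\nu_i$ of $\pi_ix$ that equals $\nu_i$ on $\Sigma$ near $x^0$. Differentiating $h_i=\|h_i\|\hat\nu_i^T$ along $\Sigma$ gives
$$D^2h(v,w)=\|h_i\|\,v^TD_w\hat\nu_i\qquad\text{for }v\in K_i,\ w\in T\Sigma. \tag{7}$$

At $x^0$, put $e_i:=\nu_i/\|h_i\|$, so that $h_ie_i=1$, and put $\rho_{ij}:=h_{ij}(e_i,e_j)$. For $v\in K_i$, the form $D^2h(v,\cdot)$ vanishes on tangent vectors supported in $R[i]$, by (7). On all vectors supported in $R[i]$, it is therefore a multiple $\zeta_i(v)\,dh$ of $dh$. Extend $\zeta_i$ linearly by $\zeta_i(e_i):=0$. For each non-edge,
$$h_{ij}=\zeta_i\otimes h_j+h_i\otimes\zeta_j+\rho_{ij}\,h_i\otimes h_j.$$
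It suffices to find numbers $t_i$ with $\rho_{ij}=t_i+t_j$ on the non-edges of $\mathcal G^*$. Replacing $\zeta_i$ by $\zeta_i+t_ih_i$ then gives (6).

**Step A)** Let $jk$ be an edge, and let $i\neq m$ lie in $R[j]\cap R[k]$. Take a curve in $\Sigma$ through $x^0$, with initial velocity $e_i-e_m$, that moves only $x_i$ and $x_m$. Along it, $\hat\nu_j$, $\hat\nu_k$, and their derivatives are constant, and so are $K_j$ and $K_k$. Choose $v_j\in K_j$ and $v_k\in K_k$ with $h_{jk}(v_j,v_k)\ne0$. Applying (7) in both orders gives
$$\|h_j\|\,v_j^TD_{v_k}\hat\nu_j=\|h_k\|\,v_k^TD_{v_j}\hat\nu_k\neq0.$$
Hence $\|h_j\|/\|h_k\|$ is constant along the curve. The derivative of $\ln\|h_j\|$ at $x^0$ is $D^2h(e_j,e_i-e_m)=\rho_{ij}-\rho_{mj}$, and likewise for $k$. It follows that
$$\tau(j,k):=\rho_{ij}-\rho_{ik}$$
does not depend on the choice of $i$ in the nonempty set $R[j]\cap R[k]$.

**Step B)** The antisymmetric function $\tau$ sums to zero around every induced cycle. For length three or four, Assumption 1 provides one agent $i$ that can be used for all edges, and the sum telescopes. For length at least five, number the vertices cyclically. Then
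$$\rho_{a,a+2}-\rho_{a,a+3}=\tau(a+2,a+3),\qquad\rho_{a,a+3}-\rho_{a+1,a+3}=\tau(a,a+1).$$
Adding these identities and summing over $a$ gives $0=2\sum_a\tau(a,a+1)$.

Splitting along chords extends the conclusion to all cycles. Hence $\tau(j,k)=t_j-t_k$ for some numbers $t_j$. The quantity $\rho'_{ij}:=\rho_{ij}-t_i-t_j$ is then invariant under slides.

**Step C)** Consider a square with diagonals $ij$ and $kl$, and an agent $m$ that it does not dominate. Freeze all other agents. Near $x^0$, write $\Sigma$ as $x_m=x_m^0-f(x_i,x_j,x_k,x_l)\,e_m$, with agent $m$ restricted to this line. For each vertex $a$ of the square, $f_a$ is a positive multiple of $\hat\nu_a^T$. The direction of $f_i$ thus does not depend on $x_j$, and conversely. So $f_{ij}$ vanishes if its first argument is in $\ker f_i$ or its second is in $\ker f_j$. The same holds for $kl$. On an open set we therefore have
$$f_{ij}=r\,f_i\otimes f_j,\qquad f_{kl}=r'f_k\otimes f_l$$
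with smooth functions $r,r'$.

Differentiate the first identity in $x_k,x_l$ and the second in $x_i,x_j$. Evaluate at $x^0$ on the vectors $v_a$ from (1). All terms with an undifferentiated factor $f_a$ vanish, which leaves
$$r\,(f_{ik}f_{jl}+f_{il}f_{jk})=f_{ijkl}=r'(f_{ik}f_{jl}+f_{il}f_{jk}).$$
Implicit differentiation at $x^0$ gives
$$D^2f(w,w')=D^2h\big(w-dh(w)e_m,\ w'-dh(w')e_m\big).$$
The common factor above is hence the nonzero number (1), and $r=r'$ at $x^0$. The last formula also gives $r=\rho_{ij}-\rho_{im}-\rho_{jm}+h_{mm}(e_m,e_m)$, and similarly for $r'$. Therefore
$$\rho'_{ij}-\rho'_{im}-\rho'_{jm}=\rho'_{kl}-\rho'_{km}-\rho'_{lm}.$$
Slides around the square show that the four numbers $\rho'_{am}$ agree. Thus $\rho'_{ij}=\rho'_{kl}$.

We have shown that $\rho'$ is invariant under both moves. By Lemma 1, it is constant on the non-edges of $\mathcal G^*$. Adding half of this constant to each $t_i$ completes the proof. ∎

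We next integrate (6). The construction is global and includes the points at which blocks of $dh$ vanish.

**Lemma 5.** Let Assumption 2 hold, and let all $n_i\ge2$. Consider a graph that is not dominated by any set of at most three agents. Suppose that, at each point of a dense set $\Sigma_0\subseteq\Sigma$, all $h_i$ are nonzero and some $\zeta$ satisfies (6) for all non-edges of this graph. Then $\mathfrak C$ is a smooth-minimum set for this graph, with any prescribed $\eta>0$.

*Proof:* Here $N[k]$, $R[k]$, and $\pi_k$ refer to the given graph. Fix one $\zeta$ at each point of $\Sigma_0$. There, (6) implies
$$D_vh_k=\zeta(v)\,h_k\qquad\text{for tangent }v\text{ supported in }R[k]. \tag{8}$$

**Step 1)** We extend $\zeta|_{T\Sigma}$ to a smooth form on $\Sigma$. Near any point, write $\Sigma$ as the graph of one scalar coordinate over the others. Any two coordinate vector fields of this chart move at most three agents, so they are supported in a common $R[k]$.

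Let $v$ be a coordinate field supported in $R[k]$, and put $g:=D_vh_k$. Write $g^a$ and $y^a$ for the components of $g$ and $h_k$. By (8) and density, $g^ay^b=g^by^a$ throughout the chart. We claim that $g=\omega(v)h_k$ for a smooth function $\omega(v)$. This is clear where $h_k\ne0$.

At a zero of $h_k$, the space $\mathbb R^{n_k}$ is tangent to $\Sigma$ and $h_{kk}$ is definite. The functions $y^a$ are thus part of a coordinate system on $\Sigma$. Since $g^1y^2=g^2y^1$, the function $g^1$ vanishes on $\{y^1=0\}$. So $g^1=\omega(v)y^1$ with $\omega(v)$ smooth, and $g^ay^1=g^1y^a$ proves the claim.

On $\Sigma_0$ we have $\omega(v)=\zeta(v)$. By density, these functions do not depend on $k$ and define a smooth one-form $\omega$ on $\Sigma$.

**Step 2)** Take two coordinate fields and a common $k$. Near a point of $\Sigma_0$, both fields satisfy $\omega(v)=D_v\ln\|h_k\|$. Hence $d\omega=0$ on $\Sigma_0$, and so on $\Sigma$. Since $\Sigma$ is a sphere of dimension at least two, $\omega=d\varphi$ for a smooth $\varphi$.

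Extend $\varphi$ smoothly and replace $h$ by $e^{-\varphi}h$, which preserves Assumption 2. By (8) and density, now $D_vh_k=0$ for every smooth local tangent field $v$ supported in $R[k]$.

**Step 3)** We show that $h_k=\theta_k(\pi_kx)$ on $\Sigma$ for a globally smooth $\theta_k$. Consider a slice of $\mathfrak C$ on which $\pi_kx$ is fixed.

Suppose first that the slice meets the interior of $\mathfrak C$. Its intersection with $\Sigma$ is then a connected manifold, because the slice has dimension at least two. At each point of this manifold, some block of $dh$ in $R[k]$ is nonzero, so $\pi_k|_\Sigma$ is a submersion. By Step 2, $h_k$ is constant on the manifold, and its value is a smooth function of $\pi_kx$.

Otherwise the slice is a single point, at which all blocks of $dh$ in $R[k]$ vanish. Nearby slices stay near this point, by compactness. Write $\pi_kx=(\xi,z)$, where $\xi$ is a scalar coordinate with $\partial h/\partial\xi\ne0$. By positive curvature and the Morse lemma with parameters, $\Sigma$ has local coordinates $(z,w)$ in which $\xi=\xi_0(z)\pm\|w\|^2$. By the first case, $h_k$ depends only on $z$ and $\|w\|$. Restrict $w$ to a line through the origin and apply (E2). This shows that $h_k$ is a smooth function of $(z,\|w\|^2)$, and hence of $(\xi,z)$.

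A partition of unity on the compact set $\pi_k\mathfrak C$ now gives $\theta_k$.

**Step 4)** We show that the one-form $\theta:=\sum_k\theta_k(\pi_kx)\,dx_k$ is closed on $\mathfrak C$. At points of $\Sigma$ it equals $dh$, so its pullback to $\Sigma$ vanishes. Thus $d\theta$ vanishes on $T\Sigma$. At each point of $\Sigma$ we can therefore write $d\theta=dh\wedge\chi$ for a covector $\chi$.

For a non-edge $ij$, the $(i,j)$ block of $d\theta$ is zero, so $h_i\otimes\chi_j=\chi_i\otimes h_j$. On $\Sigma_0$, this means that $\chi_i$ and $\chi_j$ are the same multiple of $h_i$ and $h_j$. Any two agents have a common non-neighbor, so $\chi$ is a multiple of $dh$. Hence $d\theta=0$ at the points of $\Sigma_0$, and so at all points of $\Sigma$.

For arbitrary $i,j$, including $i=j$, the $(i,j)$ block of $d\theta$ does not depend on $x_m$ for $m\in R[i]\cap R[j]$. From any point of $\mathfrak C$, one reaches $\Sigma$ by moving $x_m$ alone. Therefore $d\theta=0$ on $\mathfrak C$.

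Integration along segments from an interior point gives a smooth $V$ on $\mathbb R^n$ with $dV=\theta$ on $\mathfrak C$. This function is constant on $\Sigma$, and we normalize it to vanish there.

**Step 5)** We show that $V>0$ in the interior of $\mathfrak C$. Otherwise $V$ has an interior minimizer $x$. Fix $k$, and choose $x'\in\Sigma$ with $\pi_kx'=\pi_kx$. Then $h_k(x')=V_k(x)=0$, so $\mathbb R^{n_k}$ is tangent to $\Sigma$ at $x'$. Differentiating $h_k=\theta_k\circ\pi_k$ in these directions gives $h_{kk}(x')=V_{kk}(x)$. This form is negative definite, which contradicts minimality.

Finally, $V_{ij}=0$ on $\mathfrak C$ for all non-edges. Lemma 2 gives $V=\sum_{l=1}^pV^l$ on $\mathfrak C$, with smooth clique terms that we may cut off to be bounded. The sum has gradient $dh$ on $\Sigma$, so it is negative just outside $\mathfrak C$. Choose $L>\max_l\sup|V^l|$ and put
$$\mathfrak b^l:=-\frac1\eta\ln\frac{L-V^l}{pL}.$$
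Then (2) equals $-\frac1\eta\ln\big(1-\sum_lV^l/(pL)\big)$, which satisfies Definition 1. ∎

**Theorem 2.** Consider the system (3) under Assumptions 1–3. If $U^*=C$, then $\mathfrak C$ is a smooth-minimum set for $\mathcal G^*$. If moreover $\mathcal G^*=\mathcal G$, the following are equivalent:

1. $U^*=C$.
2. A local law with bound $C$ renders $\mathfrak C$ forward invariant.
3. $\mathfrak C$ is a smooth-minimum set for $\mathcal G$.

*Proof:* If $U^*=C$, then Corollary 1 gives (5), and Lemma 4 gives (6) on a dense set. By Lemma 1 and Remark 1, Lemma 5 applies to $\mathcal G^*$. The remaining implications follow from Theorem 1 and $U^*\ge C$. ∎

Each edge of the completion is needed.

**Theorem 3.** Let Assumption 1 hold, let all $n_a\ge2$, and let $ij$ be an edge of $\mathcal G^*$ but not of $\mathcal G$. There is a set that satisfies Assumptions 2 and 3 and has $U^*=C$, but is not a smooth-minimum set for $\mathcal G^*$ with the edge $ij$ removed.

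*Proof:* Let $S$ be a pendant module containing $i$ and $j$, and let $q\in Q(S)$. Write $x_{a,2}$ for the second coordinate of agent $a$. Split
$$\tfrac12\|x\|^2+\epsilon\sum_{ab\text{ edge of }\mathcal G}x_{a,2}x_{b,2}=W+W',$$
where $W$ collects the terms that involve an agent of $S$. Put
$$h:=1-W-W'-\epsilon^2x_{q,2}W^2.$$
For small $\epsilon>0$, the component $\mathfrak C$ of $\{h\ge0\}$ that contains the origin is a small analytic perturbation of a ball. It thus satisfies Assumption 2.

The point $x^0$ with all $x_a^0=(\sqrt{2/M},0,\dots,0)$ lies on $\Sigma$. There, each $K_a$ contains a vector $v_a=(0,1,0,\dots,0)+O(\epsilon)$, and $h_{ab}(v_a,v_b)=-\epsilon+O(\epsilon^2)$ for each edge of $\mathcal G$. So $x^0$ is nondegenerate, and Assumption 3 follows from Remark 1.

For $a\in S$, we have $h_a=-(1+2\epsilon^2x_{q,2}W)W_a$. The scalar factor in parentheses is positive on $\mathfrak C$, and $W_a$ depends only on $\pi_ax$. An agent in $Q(S)$ sees $x_q$ and all arguments of $W$. For the remaining agents, $h_a=-W'_a$. Thus (5) holds, and $U^*=C$.

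Suppose that a representation (2) exists without the edge $ij$, and put $V:=1-\sum_l\exp(-\eta\mathfrak b^l)$. Near $\Sigma$ we have $h=e^\varphi V$ for a smooth $\varphi$. Hence (6) holds on $\Sigma$ with $\zeta=d\varphi$, both for $ij$ and for all non-edges of $\mathcal G^*$.

By Lemma 1, there are agents $m,m'$ such that all pairs in $\{i,m,m'\}$ and in $\{j,m,m'\}$ are non-edges of $\mathcal G^*$. For these pairs, $h_{ab}=0$. Near $x^0$, (6) then gives $\zeta_a=s_ah_a$ with $s_a+s_b=0$. On a triangle, this forces all $s_a$ to vanish. So $\zeta_i=0$ and $\zeta_j=0$, and $h_{ij}=0$ on $\Sigma$ near $x^0$. But $h_{ij}=-2\epsilon^2x_{q,2}\,W_i\otimes W_j$ is nonzero at nearby points with $x_{q,2}\ne0$. ∎

### C. Eventually Tasks

Let $U>C$ and $T>0$. Let $\mathcal B$ be the product of the unit balls of the agents, and define
$$d(x):=\min\{s\ge0\mid x\in\mathfrak C\oplus s\mathcal B\},\qquad\beta(x,t):=(U-C)(T-t)-d(x).$$
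The function $d$ is convex, since it is the distance to $\mathfrak C$ in the norm $\max_i\|x_i\|$. Outside $\mathfrak C$, its subgradients have dual norm one and are normal to $\Sigma$ at a nearest point. Under Assumption 2, $d$ is therefore continuously differentiable there, with $\sum_i\|d_i\|=1$.

As in Theorem 1, the centralized law $u_i=U\nu_i$ computed from $\beta$ gives $\dot d\le-(U-C)$ outside $\mathfrak C$. It hence reaches $\mathfrak C$ by time $T$ from every point of
$$\mathcal W:=\{(x,t)\mid0\le t\le T,\ \beta(x,t)\ge0\}.$$
From a point with $\beta<0$, use the coupling $c_i=-C\nu_i$ frozen at that point. The tangent affine minorant of $d$ then decreases at rate at most $U-C$, whatever the input. So no input bounded by $U$ succeeds.

**Theorem 4.** Let Assumption 2 hold, and let $\Sigma$ have a nondegenerate point. Suppose that two nonadjacent agents $i,k$ have exactly one common neighbor $j$, and that $n_j=2$. Then, for all $U>C$ and $T>0$, no local law with bound $U$ guarantees that $\mathfrak C$ is reached by time $T$ from every point of $\mathcal W$.

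*Proof:* Let $x^0$ be nondegenerate, and let $\nu(y)$ collect the directions of $h$ at $y\in\Sigma$. Since $dh(\nu)>0$, the map $(y,s)\mapsto y-s\nu(y)$ is a local diffeomorphism at $(x^0,0)$. The supporting hyperplane at $y$ shows that $d(y-s\nu(y))=s$ for $s>0$. For $y$ near $x^0$ and small $s>0$, the function $\beta$ is thus smooth at these points. Its directions there are $\nu(y)$, and $C+\sigma=U$.

Suppose that a successful local law exists. A solution from $\mathcal W$ that has not yet met $\mathfrak C$ cannot enter $\{\beta<0\}$, since the coupling could then switch and defeat it. Lemma 3 applies, and (4) forces $\vartheta=0$. Hence, on $\{d=s\}$ near $x^0-s\nu(x^0)$, the direction of each agent $a$ depends only on $\pi_ax$.

The derivative of $\nu$ at $x^0$ maps $K_1\times\dots\times K_M$ into itself. Call this restriction $A$. Its blocks satisfy $v_a^TA_{ab}v_b=h_{ab}(v_a,v_b)/\|h_a\|$. On $\{d=s\}$, the corresponding derivative is $A(I-sA)^{-1}$. For a non-edge $ab$, each vector in $K_b$ is tangent to a curve in $\{d=s\}$ that moves only $x_b$. Therefore
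$$\big(A(I-sA)^{-1}\big)_{ab}=0\qquad\text{for all small }s>0.$$
Expanding in $s$ gives $A_{ab}=0$ and $(A^2)_{ab}=0$ for all non-edges. In particular, $0=(A^2)_{ik}=A_{ij}A_{jk}$. Both factors are nonzero and $\dim K_j=1$, which is a contradiction. ∎

## IV. Examples

Consider $M\ge10$ planar agents on a ring. Assumption 1 holds, and $\mathcal G^*=\mathcal G$. Neighbors should stay within distance $r$ of each other, and all agents within distance $D$ of the origin. Put
$$\Gamma:=\sum_{ij\text{ edge}}e^{\eta(\|x_i-x_j\|^2-r^2)},\qquad\Lambda:=\sum_ie^{\eta(\|x_i\|^2-D^2)}.$$
The barrier function (2) gives $\mathfrak C=\{\Gamma+\Lambda\le1\}$, and the origin is an interior point for large $\eta$. The function $h:=1-\Gamma-\Lambda$ is analytic with negative definite Hessian. At the boundary point with all $x_i=(s,0)$ and $s>0$, we have $h_i\ne0$ and $h_{ij}=2\eta e^{-\eta r^2}I$ on the edges. Assumptions 2 and 3 therefore hold. By Theorem 1, neighbor information suffices to stay in $\mathfrak C$ with bound $C$. By Theorem 4, it does not suffice to reach $\mathfrak C$ from all of $\mathcal W$.

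Now form the smooth minima of the two groups of constraints separately, and combine them with the parameter $\kappa\eta$, where $\kappa>0$. The safe set becomes $\{\Gamma^\kappa+\Lambda^\kappa\le1\}$, which satisfies Assumption 2 for large $\eta$. Choose nonadjacent agents $i,m$ and a boundary point with $x_i=x_m=(s,\epsilon)$ and $x_a=(s,0)$ otherwise, where $s,\epsilon>0$. The gradients $\Gamma_m$ and $\Lambda_m$ are linearly independent, so moving $x_m$ along $\Sigma$ changes $\Gamma/\Lambda$. The gradients $\Gamma_i$ and $\Lambda_i$ are also independent, and they stay fixed. The direction of $\Gamma^{\kappa-1}\Gamma_i+\Lambda^{\kappa-1}\Lambda_i$ therefore turns unless $\kappa=1$. By Corollary 1, $U^*>C$ for every $\kappa\ne1$. In this example, using one $\eta$ at both levels, as [4] does, is the only choice without a loss.

Finally, neither Assumption 1 nor Assumption 3 can simply be dropped. Every set $\{\Phi(\|x_1\|^2,\dots,\|x_M\|^2)\le1\}$ with positive partial derivatives of $\Phi$ satisfies (5), but all its boundary points are degenerate. On the path with four planar agents, which violates Assumption 1, every surface $w(x_3,x_4)=\Phi(v(x_1,x_2),x_2,x_3)$ with $\partial\Phi/\partial v<0$ satisfies (5). This family contains nondegenerate perturbations of a sphere, with $\Phi$ free to vary as a function of five variables. A smooth-minimum set on a path of planar agents, however, is described by finitely many functions of four variables. Counting Taylor coefficients shows that the second family, and the first for $M\geq6$, contain perturbations of a ball that are not smooth-minimum sets for the path.

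## V. Conclusion

We proved a converse theorem for decentralized control barrier functions. For single integrators with memoryless feedback and under Assumptions 1–3, a safe set that can be kept invariant with the centralized input bound is a smooth-minimum set for the completed graph, and the completion is sharp. For eventually tasks, a loss is unavoidable under the hypotheses of Theorem 4. Graphs with small dominating sets remain to be classified. It is also open whether a set with $U^*$ close to $C$ must be close to a smooth-minimum set.
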